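# A critical exponent for sign changes in the smoothing Tikhonov regularization problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how a global minimizer of the smoothing Tikhonov regularization problem, with an $\ell_p$ term and $0<p<1$, leaves a block of zero entries. The regularization parameters are fixed, the data are uniformly bounded, and the block occupies a fixed fraction of the $n$ grid points and ends away from the boundary. We prove that there is a universal exponent $p_*\in(1/2,5/9)$ with the following property. For $p<p_*$, apart from a bounded number of entries, the minimizer has one sign near the end of the block and follows an explicit power law. For $p>p_*$, it changes sign there $(1+o(1))\log n/\log(1/q)$ times, where $q\in(0,1)$ depends only on $p$. In particular, $\ell_{1/2}$ and $\ell_{2/3}$ regularization lie on opposite sides of the transition.

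**Keywords:** Tikhonov regularization; $\ell_p$ regularization; sign changes; chattering; critical exponent

## 1 Introduction

We study the global minimizers of the smoothing Tikhonov regularization problem

$$\min_{x\in R^n}\ \|Ax-b\|^2+\delta\|\Delta x\|^2+\eta\|x\|_p^p,\tag{1.1}$$

where $\delta,\eta>0$, $\|\cdot\|$ is the Euclidean norm, $\|x\|_p^p=\sum_i|x_i|^p$, and

$$(\Delta x)_i=n^2(x_{i-1}-2x_i+x_{i+1}),\qquad 2\le i\le n-1.$$

Zeng, Peng and Yang [1] state this model for a general exponent and propose a splitting method for $p=1$. Exponents below one are often used to obtain sparser solutions. The values $1/2$ and $2/3$ are especially popular, because their thresholding operators have closed forms [2, 3].

The last term of (1.1) produces blocks of zeros, and the middle term forces the solution to join these blocks smoothly. This suggests a question: *for which $p$ does a minimizer leave a block of zeros with one sign, and for which $p$ does the regularization itself create oscillations?*

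The relevant continuous functional is

$$F(U;J)=\int_J\big(\delta\,U''^2+\eta|U|^p\big)\,dt.\tag{1.2}$$

Where $U\ne0$, its Euler–Lagrange equation is

$$2\delta U''''+\eta p|U|^{p-2}U=0.\tag{1.3}$$

In the convex range, oscillation is classical. The case $p=1$ goes back to Berkovitz and Pollard [4]. For $1<p<2$, see Brunovský and Mallet-Paret [5] and Galaktionov, Mitidieri and Pohozaev [6]. These results are closely related to Fuller's chattering phenomenon, in which the second derivative is bounded instead of penalized, and various powers in the cost have been studied [7, 8]. Bernis [9] proved compactness of the support in convex and nonconvex fourth-order problems. The limiting case $p=0$ is a biharmonic Alt–Caffarelli problem, which has one-signed quadratic minimizers [10, 11]. For a different equation, arising from thin films, a loss of oscillation at a critical exponent was found numerically in [12]. To our knowledge, neither a transition exponent for the minimizers of (1.2) nor the number of sign changes for (1.1) with $p<1$ has been established.

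Put

$$a=\frac4{2-p},\qquad c_p=\Big(\frac{\eta}{\delta a^2(a-1)(3-a)}\Big)^{1/(2-p)}\quad\text{for }p<\tfrac23.\tag{1.4}$$

Substitution shows that (1.3) has a positive solution proportional to $t^a$ exactly when $p<2/3$, namely $c_pt^a$. One might therefore expect the transition at $2/3$. We prove that there is a single transition, but that it occurs strictly between $1/2$ and $5/9$.

The proof uses the substitution $v=|U'|^{3/2}$ on monotone arcs, which is known from the work of van den Berg and Vandervorst [13] on second-order Lagrangians. It makes the cost of an arc convex. Our main observation is that the net cost of one extra oscillation is a decreasing function of $p$.

Section 2 states the main theorem and constructs the critical exponent. Section 3 classifies the limits of rescaled minimizers and proves the theorem. Section 4 gives rigorous numerical bounds for the exponent and two examples. Section 5 concludes.

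## 2 The critical exponent

Throughout, $0<p<1$. We assume that

$$\|A^TA\|_\infty\le K,\qquad\|A^Tb\|_\infty\le K,\qquad\|b\|^2\le Kn,\tag{2.1}$$

where the matrix norm is the largest absolute row sum.

For $\ell>0$, an index $j$ is an *$\ell$-edge* of $x$ if

$$\ell n<j<(1-\ell)n,\qquad x_i=0\ \text{ for }j-\ell n\le i\le j,\qquad x_{j+1}\ne0.$$

Let $N(i)$ be the number of sign changes in $x_{j+1},\dots,x_{j+i}$ after zeros are discarded.

**Theorem 2.1** *There are a number $p_*\in(1/2,5/9)$ and a function $q:(p_*,1)\to(0,1)$, with $q(p)\to0$ as $p\downarrow p_*$, such that the following holds. Fix $p,\delta,\eta,K,\ell$ and $\varepsilon\in(0,1)$. Assume (2.1), let $x$ be a global minimizer of (1.1), and let $j$ be an $\ell$-edge of $x$.*

*(a) If $0<p<p_*$, then the entries $x_{j+i}$ with $i_0\le i\le dn$ have the same sign and satisfy*

$$(1-\varepsilon)\,c_p(i/n)^a\le|x_{j+i}|\le(1+\varepsilon)\,c_p(i/n)^a.$$

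*(b) If $p_*<p<1$, then*

$$\Big|N(i)-\frac{\log i}{\log(1/q(p))}\Big|\le\varepsilon\log i+C,\qquad1\le i\le dn.$$

*The positive constants $i_0,d,C$ depend only on the fixed quantities. In (b), $d$ is independent of $\varepsilon$.*

**Remark 2.1** For $p=1/2$, the number $N(\lfloor dn\rfloor)$ stays bounded as $n\to\infty$, and the edge has the shape $\pm(81\eta/(320\delta))^{2/3}t^{8/3}$. For $p=2/3$, it grows like $\log n$ at every $\ell$-edge, even if $A=I$ and $b\ge0$.

**Remark 2.2** The second variation does not detect $p_*$. At $c_pt^a$, in a direction $\phi\in C_c^\infty(0,\infty)$, it equals

$$2\delta\int\big(\phi''^2-(a-1)(a-2)(3-a)(4-a)\,t^{-4}\phi^2\big)\,dt.$$

For $1/2\le p<2/3$ the coefficient is below the Rellich constant $9/16$, so this form is positive.

We now construct $p_*$. Put

$$s=\frac{3(2+p)}8,\qquad\gamma=2a-3=ap+1,\qquad\sigma=2s-1=\frac\gamma a.$$

For $0\le v\in H^1(\alpha,\beta)$, define

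$$I(v;\alpha,\beta)=\int_\alpha^\beta\Big(\frac12v'^2+\frac32|\xi|^pv^{-2/3}\Big)d\xi.$$

For $M>0$ and $m\ge0$, let $E(M,m)$ be the minimum of $I(v;-m,M)$ with zero end values. Write $E_0=E(1,0)$. Let $v_M$ and $w_M$ be the minimizers for $E(M,1)$ and $E(M,0)$, respectively. The scaling $v\mapsto\lambda^sv(\cdot/\lambda)$ shows that $E$ is homogeneous of degree $\sigma$.

**Lemma 2.1**

*(i) For given nonnegative end values, $I$ has a unique minimizer. It is concave, positive in the open interval, and solves*

$$v''=-|\xi|^pv^{-5/3}.\tag{2.2}$$

*(ii) If $v,w$ are positive solutions of (2.2), then $v-w$ is convex on every interval where $v\ge w$. If they are continuous up to the ends of a bounded interval and ordered at both ends, they are ordered throughout.*

*(iii) Let $p<2/3$, $\omega=s(1-s)$ and $g(\xi)=\omega^{-3/8}\xi^s$. As $M\to\infty$, we have $w_M\uparrow g$ locally uniformly and $I(w_M;0,R)\to I(g;0,R)$ for every $R>0$.*

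*Proof* Existence follows from the direct method and Fatou's lemma, and uniqueness from strict convexity. Replacing a piece of the graph that lies below its chord by that chord lowers both terms of $I$. So the minimizer is concave, hence positive inside, and (2.2) is its Euler–Lagrange equation.

Part (ii) follows from $(v-w)''=|\xi|^p(w^{-5/3}-v^{-5/3})$ and the maximum principle.

For (iii), note that $g$ solves (2.2) and $s<1$. By (ii), $w_M$ increases to a solution $w\le g$. The function $g-w$ is nonnegative, convex and $o(\xi)$ at infinity, so it is nonincreasing. It vanishes at $0$, hence $w=g$. Dini's theorem gives locally uniform convergence. Lower semicontinuity and the bound

$$I(w_M;0,R)\le I\Big(\frac{w_M(R)}{g(R)}\,g;0,R\Big)$$

give convergence of the integrals. □

**Lemma 2.2** *The function $E$ is jointly continuous in $(p,M,m)$. If $v$ is the corresponding minimizer, then*

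$$\partial_pE(M,m)=\frac32\int_{-m}^M|\xi|^p\log|\xi|\;v^{-2/3}\,d\xi.\tag{2.3}$$

*Proof* Map the interval affinely onto $[0,1]$, and take a convergent sequence of parameters. The minimum values are bounded. Hence the minimizers are bounded in $H^1$, and their maxima are bounded away from zero. By concavity, they exceed a fixed multiple of the distance to the ends.

Along a uniformly convergent subsequence, the second terms of $I$ therefore converge by dominated convergence, and the first terms are lower semicontinuous. Testing with the minimizer of the limit problem shows that both the minimum values and the minimizers converge.

Finally, the increment of $E$ between two exponents lies between the increments of $I$ evaluated at the two minimizers. Dividing by the difference of the exponents and using the same domination gives (2.3). □

Define

$$\Phi_M(p)=E_0+E(M,1)-E(M,0),\qquad\Phi(p)=\inf_{M\ge1}\Phi_M(p)\in[-\infty,\infty).$$

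As Section 3 will show, $\Phi_M$ is the extra cost of going from rest to height $M$ by way of $-1$ instead of directly.

We shall use a rearrangement identity. Let $\alpha_1\le\alpha_2<\beta_1\le\beta_2$. Let $v$ be given on $[\alpha_1,\beta_1]$ with $v(\beta_1)=0$, and $w$ on $[\alpha_2,\beta_2]$ with $w(\alpha_2)=0$. Extending both by zero, we have

$$I(\max(v,w);\alpha_1,\beta_2)+I(\min(v,w);\alpha_2,\beta_1)=I(v;\alpha_1,\beta_1)+I(w;\alpha_2,\beta_2).\tag{2.4}$$

**Lemma 2.3** *The quantity $\Phi_M(p)$ is strictly decreasing in $M$. Moreover, there is a continuous function $\kappa>0$ on $(0,1)$ such that*

$$\Phi(p_2)\le\Phi(p_1)-\int_{p_1}^{p_2}\kappa(p)\,dp\qquad\text{for }p_1<p_2.$$

*Proof* For $M<M'$, apply (2.4) to $v_M$ and $w_{M'}$. This gives

$$E(M',1)+E(M,0)\le E(M,1)+E(M',0).$$

Equality would imply $v_{M'}=\max(v_M,w_{M'})$. Then $v_{M'}=v_M$ on $(-1,0)$, and hence on $(-1,M)$ by uniqueness for (2.2). This contradicts $v_{M'}(M)>0$.

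Now let $M\ge2$. By (2.3),

$$\begin{aligned}\frac23\Phi_M'(p)={}&\int_{-1}^1|\xi|^p\log|\xi|\;v_M^{-2/3}\,d\xi+\int_0^1\xi^p\log\xi\,\big(w_1^{-2/3}-w_M^{-2/3}\big)\,d\xi\\&+\int_1^M\xi^p\log\xi\,\big(v_M^{-2/3}-w_M^{-2/3}\big)\,d\xi.\end{aligned}$$

Lemma 2.1(ii) gives $w_1\le w_2\le w_M\le v_M$ on their common domains, so all three integrals are nonpositive. Keeping only the second, we obtain $\Phi_M'\le-\kappa$, where

$$\kappa(p)=\frac32\int_0^1\xi^p|\log\xi|\big(w_1^{-2/3}-w_2^{-2/3}\big)\,d\xi>0.$$

This function is continuous by the proof of Lemma 2.2. Integrate in $p$ and let $M\to\infty$. □

**Lemma 2.4** *Let $p<2/3$. Let $v\ge0$ be locally $H^1$ on $[-1,\infty)$, with $v(-1)=0$ and $0\le v-g\le Q$ on $[0,\infty)$ for some constant $Q$. Then*

$$\Phi(p)\le E_0+\liminf_{R\to\infty}\big[I(v;-1,R)-I(g;0,R)\big].$$

*Proof* For $M>2R$, put $\psi=(v(R)-w_M(R))(2-\xi/R)_+\ge0$. Test $E(M,1)$ with $v$ on $[-1,R]$ and $w_M+\psi$ on $[R,M]$. Then

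$$\Phi_M\le E_0+I(v;-1,R)-I(w_M;0,R)+\int_R^{2R}\big(w_M'\psi'+\tfrac12\psi'^2\big)\,d\xi.$$

Since $g(2R)>g(R)$, the limit of the last integral as $M\to\infty$ is at most $Q^2/(2R)$. Apply Lemma 2.1(iii), and then let $R\to\infty$. □

The *critical exponent* is

$$p_*=\sup\{p\in(0,1):\Phi(p)>0\}.$$

Theorem 4.1, which uses only the preceding lemmas, shows that $1/2<p_*<5/9$. By Lemma 2.3, $\Phi(p)>0$ for $p<p_*$ and $\Phi(p)<0$ for $p>p_*$.

To define $q$, observe that homogeneity gives

$$E(1,r)-E_0(1-r^\sigma)=r^\sigma\Phi_{1/r}(p),\qquad0<r<1.\tag{2.5}$$

The function $E(1,r)/(1-r^\sigma)$ is continuous on $[0,1)$ and tends to infinity as $r\to1$. For $p>p_*$, (2.5) shows that $0$ is not a minimum point. Let $r(p)$ be the least minimum point, and put

$$q(p)=r(p)^{1/a}.$$

**Lemma 2.5** *We have $q(p)\to0$ as $p\downarrow p_*$.*

*Proof* Suppose that $r(p_k)\to r>0$ along a sequence $p_k\downarrow p_*$. By continuity, $E(1,r)\le E_0(1-r^\sigma)$ at $p_*$. Thus $r<1$ and $\Phi_{2/r}(p_*)<\Phi_{1/r}(p_*)\le0$. Then $\Phi_{2/r}$ is also negative slightly below $p_*$, a contradiction. □

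## 3 The convergence of rescaled minimizers

We first classify the possible limits at an edge. We then show that rescaled minimizers of (1.1) converge to them along subsequences.

A *profile* is a function $U\in H^2_{\rm loc}(R)$ with the following properties:

- $U=0$ on $(-\infty,0]$;
- $F(U;J)\le F(U+\phi;J)$ for every bounded interval $J$ and every $\phi\in H_0^2(J)$;
- for some $c,C>0$,

$$ct^a\le|U(t)|+t|U'(t)|\le Ct^a,\qquad t>0.\tag{3.1}$$

Profiles are preserved by $U\mapsto\pm\lambda^{-a}U(\lambda\,\cdot)$. Multiplying $U$ and $F$ by constants, we may assume $\delta=9/8$ and $\eta=3/2$ in the proofs of Lemma 3.1 and Theorem 3.1.

A *path* is a function $Y\in H^2(-\infty,T)$ that vanishes near $-\infty$. Its cost is $F(Y;(-\infty,T))$, and its end state is $(Y(T),Y'(T))$. It is *optimal* if no path with the same end state costs less. An optimal path solves (1.3), and is analytic, wherever it is nonzero. Since competitors can be translated in time, every restriction of a profile to $(-\infty,T]$ is optimal.

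Let $V$ be the infimum of the costs for the end state $(1,0)$. By scaling, the infimum for $(\pm m,0)$ is $Vm^\sigma$.

If $Y$ increases from $\alpha$ to $\beta$ on an interval $J$, with finitely many critical points, define $v(Y(t))=Y'(t)^{3/2}$. A change of variables gives

$$F(Y;J)=I(v;\alpha,\beta).$$

Conversely, each minimizer in Lemma 2.1(i) defines such an arc through $dt=v^{-2/3}d\xi$. Its duration is finite because $v$ is concave. Decreasing arcs are treated by symmetry. This has two consequences.

**(P1)** On such an arc of an optimal path, $v$ minimizes $I$ for its end values. Otherwise we could replace the arc and translate the earlier part of the path.

**(P2)** If $m\ge0$, $M>0$ and $v(-m)=0$, then the infimum of the costs for the end state $(M,v(M)^{2/3})$ is at most $Vm^\sigma+I(v;-m,M)$. In particular,

$$V(1-r^\sigma)\le E(1,r)\quad\text{for }0\le r<1,\qquad V\le E_0.\tag{3.2}$$

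**Lemma 3.1** *The critical points of a profile in $(0,\infty)$ do not accumulate there. The critical values alternate in sign and strictly increase in absolute value. Consecutive absolute values $m<M$ satisfy*

$$V(M^\sigma-m^\sigma)=E(M,m).\tag{3.3}$$

*If there is a first critical point, then $V=E_0$.*

*Proof* By (3.1), $U\ne0$ at a critical point. Since (1.3) has no nonzero constant solution, analyticity shows that critical points are isolated.

The cost up to time $t>0$ is strictly increasing, and it equals $V|U(t)|^\sigma$ at a critical point. Hence the absolute critical values strictly increase. It follows that $|U(t)|=\max_{[0,t]}|U|$ at every critical point.

The function $U$ cannot pass monotonically through a critical point, because $v$ would then have an interior zero, contrary to (P1). So $U$ turns back towards zero, and the next critical value has the opposite sign.

Now (P1) gives (3.3). For the arc from $t=0$ to a first critical point, it gives (3.3) with $m=0$, that is, $V=E_0$. □

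Suppose that $U$ has a last critical point, with absolute value $m$, or has none, in which case we put $m=0$. After a change of sign, $U$ increases from $-m$ on a half-line, and it is unbounded by (3.1). We call this a *terminal arc*. By (P1), its function $v$ is a concave positive solution of (2.2) on $(-m,\infty)$ with $v(-m)=0$.

**Theorem 3.1** *Let $U$ be a profile.*

*(a) If $p<p_*$, then $U(t)=\pm c_pt^a$ for $t>0$.*

*(b) If $p>p_*$, then $U(qt)=-q^aU(t)$ with $q=q(p)$. The positive zeros of $U$ are simple and form a set $\{z q^k:k\in\mathbb Z\}$.*

*Proof* (a) By (2.5) and (3.2), for $0<r<1$ we have

$$E(1,r)>E_0(1-r^\sigma)\ge V(1-r^\sigma).$$

Thus (3.3) is impossible with $m>0$. So $U$ has at most one critical point, and it has a terminal arc $v$.

By concavity, $v(\xi)/\xi$ has a limit at infinity. A positive limit would give $U'\ge cU^{2/3}$, and hence $U\ge c't^3$, for large $t$. This contradicts (3.1), since $p<2/3$ means $a<3$. Therefore $v=o(\xi)$.

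Comparison gives $v\ge w_M$ on $[0,M]$ for every $M$, so $v\ge g$. The function $v-g$ is thus nonnegative, convex and $o(\xi)$, and hence nonincreasing on $[0,\infty)$.

If $m=0$, it follows that $v=g$. Integrating $U'=g(U)^{2/3}$ gives a multiple of $t^a$, and (1.3) identifies the constant.

If $m>0$, rescale so that $m=1$. Lemma 3.1 gives $V=E_0$. Put $Q_R=v(R)-g(R)\in[0,v(0)]$. Compare $U$, up to the time at which it reaches height $R$, with the competitor $g+Q_R\xi/R$ on $[0,R]$. By (P2),

$$E_0+I(v;-1,R)\le I(g;0,R)+\frac{Q_Rg(R)}R+\frac{Q_R^2}{2R}.$$

The last two terms tend to zero as $R\to\infty$. Lemma 2.4 gives $\Phi(p)\le0$, a contradiction.

(b) Fix $M>1$ with $\Phi_M(p)<0$. By (2.5) and (3.2), $V<E_0$. So there is no first critical point.

Suppose that there is a terminal arc $v$. By rescaling and Lemma 2.2, we may assume that $m<1$ and $E(M,m)>E_0+E(M,1)$. Apply (2.4) to $v_M$ and to the restriction of $v$ to $[-m,M]$. We obtain

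$$\begin{aligned}I(\max(v_M,v);-1,M)&\le I(v;-m,M)+E(M,1)-E(M,m)\\&<I(v;-m,M)-E_0.\end{aligned}$$

By (P2), the end state $(M,v(M)^{2/3})$ can then be reached at a cost below $I(v;-m,M)$. This contradicts the optimality of $U$.

The critical points therefore form an increasing sequence $(t_k)_{k\in\mathbb Z}$ with limits $0$ and $\infty$. Put $m_k=|U(t_k)|$. By (3.2) and (3.3),

$$V=\min_{0\le r<1}\frac{E(1,r)}{1-r^\sigma}.$$

Let $r=r(p)$, fix $k$, and assume by symmetry that $U(t_k)=-m_k$. Continue $U|_{(-\infty,t_k]}$ by the minimizing arc for $E(m_k/r,m_k)$. The resulting path has cost

$$Vm_k^\sigma+(m_k/r)^\sigma E(1,r)=V(m_k/r)^\sigma,$$

so it is optimal. It is therefore analytic near $t_k$, and it agrees with $U$ on both sides of $t_k$. By uniqueness for (2.2), the functions $v$ of the two outgoing arcs agree until they vanish. Hence $m_{k+1}=m_k/r$.

By (P1), successive arcs are now scaled copies of each other with opposite signs, and their durations have ratio $q=r^{1/a}$. Summing the durations from $t=0$ gives $t_k=qt_{k+1}$, and so $U(qt)=-rU(t)$. Each arc contains exactly one zero, and it is simple. □

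We return to a global minimizer $x$ of (1.1). Put $h=1/n$, fix an index $j$, and write $X_i=x_{j+i}$. We may assume that $n$ is large. From now on, $c$ and $C$ denote positive constants depending only on $p,\delta,\eta,K,\ell$.

The *cell* of $X_i$ is $((i-\frac12)h,(i+\frac12)h)$, and its ends are *knots*. Let $\Omega$ be the interval formed by the cells of $x_2,\dots,x_{n-1}$. Let $\bar u=X_i$ on the cell of $X_i$. Let $u$ be the $C^1$ piecewise quadratic function with

$$u(\tau)=\frac{X_i+X_{i+1}}2,\qquad u'(\tau)=\frac{X_{i+1}-X_i}h\qquad\text{at }\tau=(i+\tfrac12)h.$$

On each cell, $u''$ is the corresponding entry of $\Delta x$, and $|u-\bar u|\le2h\sup|u'|$. Define

$$F_h(J)=\int_J\big(\delta u''^2+\eta|\bar u|^p\big)\,dt,\qquad S(\tau,\rho)=|u(\tau)|+\rho|u'(\tau)|.$$

Comparison with the zero vector gives $F_h(\Omega)\le K$.

If $J$ is an interval between knots, of length $\rho\ge4h$, then

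$$\sup_J\big(|u|+|\bar u|+\rho|u'|\big)\le C\Big[\big(F_h(J)/\rho\big)^{1/p}+\rho^{3/2}F_h(J)^{1/2}\Big].\tag{3.4}$$

Indeed, the oscillation of $u'$ on $J$ is at most $C(\rho F_h(J))^{1/2}$. The first and last quarters of $J$ each meet a cell on which $|\bar u|\le C(F_h(J)/\rho)^{1/p}$. The centres of these cells are at least $\rho/4$ apart, and the difference quotient between them is an average of values of $u'$. This bounds $u'$, and then $u$ and $\bar u$.

Taking $J=\Omega$ gives $\|x\|_\infty\le C$. By (2.1), there is therefore a constant $\Lambda$ such that

$$\|A(x+\phi)-b\|^2-\|Ax-b\|^2\le\Lambda\|\phi\|_1\qquad\text{whenever }\|\phi\|_\infty\le1.\tag{3.5}$$

**Lemma 3.2** *There is $S_0>0$ with the following property. Let $\rho\ge4h$, and let $J=(\tau_-,\tau_+)\subset\Omega$ be an interval between knots, of length at least $2\rho$. If $S=\max_\pm S(\tau_\pm,\rho)\le S_0$ and $|\bar u|\le S_0$ on $J$, then*

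$$F_h(J)\le C\big(S^2\rho^{-3}+\rho S^p\big).$$

*Proof* Choose $S_0\le1/2$ with $\Lambda S_0^{1-p}\le\eta/2$. Let $l_\pm$ be the tangent lines of $u$ at $\tau_\pm$. Take a smooth $\chi:R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[3/4,\infty)$. For $t=ih\in J$, replace $X_i$ by

$$Y_i=\chi\Big(\frac{t-\tau_-}\rho\Big)l_-(t)+\chi\Big(\frac{\tau_+-t}\rho\Big)l_+(t).$$

This formula reproduces $X$ at the two nodes adjacent to each end of $J$. So the second differences outside $J$ are unchanged. The new energy $\tilde F$ on $J$ is at most $C(S^2\rho^{-3}+\rho S^p)$. By minimality and (3.5),

$$F_h(J)\le\tilde F+\Lambda h\sum_{ih\in J}(|X_i|+|Y_i|)\le\tfrac32\tilde F+\tfrac12F_h(J).\qquad\square$$

**Lemma 3.3** *There are an integer $N_0$ and a number $\rho_0>0$ with the following property. Let $\tau$ be a knot, and let $\rho=2^kh\le\rho_0$ with an integer $k\ge2$. If $J=(\tau-N_0\rho,\tau+N_0\rho)\subset\Omega$ and $F_h(J)\le\rho^\gamma$, then $\bar u=0$ on $(\tau-\rho,\tau+\rho)$.*

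*Proof* We first bound the nonzero entries from below, by the argument of Chen, Xu and Ye [14]. If $x_i\ne0$, the second derivative of the objective in $x_i$ is nonnegative. Thus

$$\eta p(1-p)|x_i|^{p-2}\le2K+12\delta h^{-4},$$

and $|x_i|\ge ch^a$. Every cell with $\bar u\ne0$ therefore has energy at least $c_1h^\gamma$, for a constant $c_1>0$.

Let $\nu$ be a positive integer. Consider an interval between knots with length at least $(2\nu+2)\rho$ and energy at most $\rho^\gamma$. By (3.4), $|\bar u|$ and $S(\cdot,\rho)$ are at most $C\rho^a$ on it. This is below $S_0$ if $\rho_0$ is small.

Among the $\nu$ consecutive blocks of length $\rho$ at either end, one has energy at most $\rho^\gamma/\nu$. On that block, $S(\cdot,\rho)\le C\nu^{-1/2}\rho^a$. By Lemma 3.2, the interval shortened by $\nu\rho$ at each end has energy at most $C\nu^{-p/2}\rho^\gamma$.

Fix $\nu$ with $C\nu^{-p/2}<\min(2^{-\gamma},4^{-\gamma}c_1)$, and put $N_0=3\nu+1$. Starting from $J$, apply this step with $\rho,\rho/2,\dots,4h$. In total, less than $2\nu\rho$ is removed at each end. The remaining interval has energy below $c_1h^\gamma$, so $\bar u$ vanishes on it. □

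**Lemma 3.4** *Let $j$ be an $\ell$-edge, and put $W(\tau)=F_h((-h/2,\tau))$. There are $C_0,d_0>0$ such that every knot $\tau\in[C_0h,d_0]$ satisfies*

$$W(\tau)\le C\tau^\gamma,\qquad c\tau^a\le S(\tau,\tau)\le C\tau^a.$$

*Proof* Both $u$ and $\bar u$ vanish on $[-\ell/2,-h/2]$. By the Cauchy–Schwarz inequality,

$$|u|+|\bar u|+\tau|u'|\le C\tau^{3/2}W(\tau)^{1/2}\qquad\text{on }(-h/2,\tau).\tag{3.6}$$

Apply Lemma 3.2 with $\tau_+=\tau$, with $\rho=\nu\tau$ for a fixed $\nu\ge1$, and with $\tau_-$ in the block of zeros. Since $W\le K$, its hypotheses hold once $d_0$ is small in terms of $\nu$. We obtain

$$W(\tau)\le\frac C\nu W(\tau)+C\nu^{1+p}\tau^{1+3p/2}W(\tau)^{p/2}.$$

Fix $\nu\ge2C$. Then $W(\tau)\le C\tau^\gamma$, and (3.6) gives the upper bound for $S$.

For the lower bound, take $C_0=8N_0$ and choose $\rho=2^kh\in(\tau/(2N_0),\tau/N_0]$. Since $X_1\ne0$, Lemma 3.3 at the knot $-h/2$ implies $W(\tau)>\rho^\gamma\ge c\tau^\gamma$. Lemma 3.2, now with $\rho=\tau$, gives

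$$c\tau^\gamma\le C\big(S(\tau,\tau)^2\tau^{-3}+\tau S(\tau,\tau)^p\big).$$

Hence $S(\tau,\tau)\ge c\tau^a$. □

**Theorem 3.2** *Fix $p,\delta,\eta,K,\ell$. Take any sequence of problems satisfying (2.1), with global minimizers and $\ell$-edges, and take scales $\lambda\to0$ with $h/\lambda\to0$. Along a subsequence, $u_\lambda=\lambda^{-a}u(\lambda\,\cdot)$ converges in $C^1_{\rm loc}(R)$ to a profile $U$, and $\lambda^{-a}\bar u(\lambda\,\cdot)$ converges to $U$ locally uniformly.*

*Proof* By Lemma 3.4, $u_\lambda$ is bounded in $H^2_{\rm loc}$. A subsequence converges weakly in that space, and strongly in $C^1_{\rm loc}$, to a function $U$. This function vanishes on $(-\infty,0]$ and satisfies (3.1). Since $h/\lambda\to0$, the rescaled step functions have the same limit.

For $\phi\in C_c^\infty(R)$, compare $X_i$ with $X_i+\lambda^a\phi(ih/\lambda)$, and multiply the difference of the objective values by $h\lambda^{-\gamma}$. By (3.5), the data term contributes at most $O(\lambda^{a(1-p)})$, which tends to zero. The second difference quotients of $\phi$ converge uniformly to $\phi''$. In the limit,

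$$\int\Big(\delta\big(2U''\phi''+\phi''^2\big)+\eta\big(|U+\phi|^p-|U|^p\big)\Big)dt\ge0.$$

By density, this holds for all compactly supported $\phi\in H^2(R)$. So $U$ is a profile. □

*Proof of Theorem 2.1* The assertions about $p_*$ and $q$ are Theorem 4.1 and Lemma 2.5.

(a) Take any sequence of instances and indices with $i\to\infty$ and $i/n\to0$. Apply Theorems 3.2 and 3.1(a) with $\lambda=i/n$. Along a subsequence, $\lambda^{-a}X_i$ and $\lambda^{-a}X_{i+1}$ have the same limit, which is $c_p$ or $-c_p$. Arguing by contradiction, we find $i_0$ and $d$ such that the stated bounds and $X_iX_{i+1}>0$ hold whenever $i_0\le i\le dn$.

(b) Fix an integer $k\ge1$. We claim that there are $i_k,d_k>0$ such that, for $i_k\le R\le d_kn$, the entries with indices in $[R,q^{-k}R]$ have between $k-1$ and $k+1$ sign changes.

Otherwise, apply Theorem 3.2 to a sequence of exceptions, with $\lambda=R/n$. By Theorem 3.1(b), the limit has at least $k-1$ zeros in $(1,q^{-k})$ and at most $k+1$ in its closure, all simple. The first difference quotients converge uniformly to $U'$. So the entries are strictly monotone near each zero, and have the sign of $U$ elsewhere. This proves the claim.

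Take $d=d_1$ and $i\le dn$. Cut the range from $i_k$ to $\min(i,d_kn)$ into complete windows of ratio $q^{-k}$. Their number is

$$\frac{\log i}{k\log(1/q)}+O_k(1).$$

Joining two adjacent windows adds at most one sign change. The rest of $[1,i]$ is covered by $O_k(1)$ single indices and $O_k(1)$ windows to which the claim with $k=1$ applies. Therefore

$$\Big|N(i)-\frac{\log i}{\log(1/q)}\Big|\le\frac{2\log i}{k\log(1/q)}+O_k(1).$$

Choosing $k$ large in terms of $\varepsilon$ completes the proof. □

## 4 Numerical bounds and examples

In this section we locate $p_*$ by explicit test functions. The only special-function values needed are three values of Euler's beta function:

$$B(\tfrac9{10},\tfrac35)>1.795,\qquad B(\tfrac{13}{10},\tfrac12)>1.707,\qquad B(\tfrac32,\tfrac25)<2.045.$$

**Theorem 4.1** *We have $1/2<p_*<5/9$.*

*Proof* Let $p<2/3$ and $\omega=s(1-s)$. Then $I(\omega^{-3/8}v)=\omega^{-3/4}\hat I(v)$, where

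$$\hat I(v)=\int\Big(\frac12v'^2+\frac32\omega|\xi|^pv^{-2/3}\Big)d\xi.$$

We use hats for quantities in this normalization. In particular, $\hat g=\xi^s$ and $\hat\Phi=\omega^{3/4}\Phi$.

*The lower bound.* Let $\psi\in L^2(\alpha,\beta)\cap C^1(\alpha,\beta)$ be decreasing, and let $v(\alpha)=0$. We use the elementary inequalities

$$\tfrac12v'^2\ge\psi v'-\tfrac12\psi^2,\qquad\mu v+\tfrac32ev^{-2/3}\ge\tfrac52e^{3/5}\mu^{2/5}\quad(\mu,e\ge0).$$

After an integration by parts, they give

$$\hat I(v;\alpha,\beta)\ge\psi(\beta)v(\beta)+D(\psi),\tag{4.1}$$

where

$$D(\psi)=\int_\alpha^\beta\Big(\frac52(\omega|\xi|^p)^{3/5}(-\psi')^{2/5}-\frac12\psi^2\Big)d\xi.$$

The boundary term is zero at any end where $v$ vanishes. Indeed, at distance $\zeta$ from such an end, $v=O(\zeta^{1/2})$, while a monotone $L^2$ function is $o(\zeta^{-1/2})$.

Choose

$$\psi_0=\frac14\log\frac{1-\xi}\xi\quad\text{on }(0,1),\qquad\psi_1=s+\frac14\Big[\Big(\frac{1+\xi}2\Big)^{-1/4}-1\Big]\quad\text{on }(-1,1).$$

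Then (4.1) gives $\hat E_0\ge D(\psi_0)$.

Next let $M>1$, $v=\hat v_M$ and $w=\hat w_M$. Convexity and the equation for $w$ give

$$\hat I(v;1,M)\ge\hat I(w;1,M)-w'(1)\big(v(1)-w(1)\big),$$

where the boundary term at $M$ vanishes as above. Add (4.1) on $(-1,1)$ with $\psi=\psi_1-s+w'(1)$. The terms containing $v(1)$ cancel, and

$$\hat E(M,1)-\hat E(M,0)\ge D\big(\psi_1-s+w'(1)\big)+w'(1)w(1)-\hat I(w;0,1).$$

By Lemma 2.1(iii) and concavity, as $M\to\infty$ we have $w(1)\to1$, $w'(1)\to s$ and $\hat I(w;0,1)\to(s^2+3\omega)/(2\sigma)$. Hence

$$\hat\Phi(p)\ge D(\psi_0)+D(\psi_1)+\frac{s(6s-5)}{2\sigma}.\tag{4.2}$$

At $p=1/2$ we have $s=15/16$, $\omega=15/256$ and $\omega^{3/5}>0.182$. The last term of (4.2) is $75/224>0.334$. The first is

$$D(\psi_0)=\tfrac52\,\omega^{3/5}4^{-2/5}B(\tfrac9{10},\tfrac35)-\frac{\pi^2}{96}>0.365.$$

For the second, Jensen's inequality on $(0,1)$ gives

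$$P:=\int_{-1}^1|\xi|^{3/10}(1+\xi)^{-1/2}d\xi\ge B(\tfrac{13}{10},\tfrac12)+\frac{10}{13}\cdot\frac{\sqrt{23}}6>2.32.$$

Consequently,

$$D(\psi_1)=\frac{5\sqrt2}8\,\omega^{3/5}P-\Big(s^2+\frac s6+\frac1{48}\Big)>0.373-1.056.$$

The right side of (4.2) thus exceeds $0.016$ at $p=1/2$. It is continuous in $p$, so $p_*>1/2$.

*The upper bound.* Let $p=5/9$, so that $s=23/24$ and $\omega=23/576$. The test function $\frac{27}{64}(\xi(1-\xi))^{3/4}$ gives

$$\hat E_0\le\Big(\frac{27}{64}\Big)^2\frac{9\pi}{64}+\frac83\,\omega B(\tfrac{19}{18},\tfrac12)<0.292,$$

because $B(\frac{19}{18},\frac12)\le B(1,\frac12)=2$.

In Lemma 2.4, take the normalized function $v=(1+\xi)^{9/10}$ on $[-1,0]$ and $v=1+\xi^s$ on $[0,\infty)$. Then

$$\hat I(v;-1,0)\le\frac{81}{160}+\frac32\,\omega B(\tfrac32,\tfrac25)<0.629.$$

On $(0,\infty)$, the functions $v$ and $\hat g$ have the same derivative. Put $\theta=1/s-1=1/23$. As $R\to\infty$, the difference $\hat I(\hat g;0,R)-\hat I(v;0,R)$ tends to

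$$\omega\int_0^1\!\!\int_0^\infty\xi^p(y+\xi^s)^{-5/3}\,d\xi\,dy=\frac{1-s}{1-\theta}B(\tfrac53-\theta,\theta)\ge(1-s)B(2,\theta)\frac{23}{22}>\frac{23}{24}.$$

Hence $\hat\Phi(5/9)<0.292+0.629-0.958<0$. So some $\Phi_M$ is negative at $5/9$, and by continuity also slightly below it. Lemma 2.3 gives $p_*<5/9$. □

The following examples concern the hypotheses of Theorem 2.1.

**Example 4.1** Condition (2.1) holds uniformly in $n$ for denoising, where $A=I$ and $b$ has bounded entries. It also holds, with $K=K_0^2$, if $A$ has at most $n$ rows, $|A_{ik}|\le K_0/n$ and $|b_i|\le K_0$. This covers midpoint discretizations of Fredholm equations with bounded kernels on bounded intervals, such as the Shaw and Baart problems in [1].

**Example 4.2** We show that $\ell$-edges occur for every $p\in(0,1)$ and all large $n$. Take $A=I$, $\eta=1$ and $\delta=L^{-4}$. This is the problem with $\delta=1$ on a grid of width $h=L/n$ in $[0,L]$. Let $b_i=b_0$ if $|ih-L/2|\le1$, and $b_i=0$ otherwise.

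Fix a nonzero smooth bump $\phi\ge0$ supported in $(-1,1)$. If $b_0$ is large and $h$ is small, adding $\phi(ih-L/2)$ lowers the objective at any vector that vanishes on $[L/2-2,L/2+2]$. Fix such a $b_0$, which can be chosen independently of $L$.

A minimizer has $F_h(\Omega)\le3b_0^2$. Applying (3.4) on intervals of length about one bounds $\|x\|_\infty$ independently of $L$. So $\Lambda$, $N_0$ and $\rho_0$ are independent of $L$.

Choose $\rho=2^kh\in(\rho_0/2,\rho_0]$. For $L$ large, each of $(L/8,3L/8)$ and $(5L/8,7L/8)$ contains an interval between knots of length $2N_0\rho$ and energy at most $\rho^\gamma$. By Lemma 3.3, each contains a block of zeros of length at least $\rho_0$. By the choice of $b_0$, the minimizer does not vanish identically between these blocks. It therefore has an $\ell$-edge with $\ell=\rho_0/(2L)$.

## 5 Conclusions

For $0<p<1$, fixed regularization parameters and data satisfying (2.1), a single exponent $p_*\in(1/2,5/9)$ governs how global minimizers of (1.1) leave long blocks of zeros at interior points. Below $p_*$, they follow a one-signed power law after a bounded number of entries. Above $p_*$, the number of sign changes grows logarithmically under grid refinement, with a coefficient that depends only on $p$. These oscillations occur even for $p_*<p<2/3$, where a one-signed solution with positive second variation exists. The results do not cover $p=p_*$ or local minimizers that are not global, and we have no closed formula for $p_*$.
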